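# An Exact Condition for Self-stabilizing Learning in State-based Games with Noisy Private Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning in finite state-based games is studied when each agent receives only a private noisy signal, which need not reveal the state or the other agents' actions. It is assumed that an agent can compute from its signal a number whose mean is positive if it had a better reply and zero otherwise. A single uncoupled algorithm is proved to settle at a recurrent state equilibrium almost surely, from arbitrary initial memories, exactly when a decidable condition holds. Roughly, every satisfied coalition that the other agents cannot disturb must be compatible with an equilibrium. Among games with unique best replies, no uncoupled algorithm that converges in a class of elementary games gives this guarantee in any further game. For model-free algorithms the same holds with ties allowed. Finally, no uncoupled algorithm with finite memory converges in all games satisfying the condition.

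## 1 Introduction

In many networked systems, agents act in an environment that their own decisions keep changing, and they see it through local and unreliable sensors. State-based games, proposed by Marden [1], model such an environment by a Markov state which affects the payoffs and is driven by the joint action. Their solution concept is the recurrent state equilibrium (RSE).

A learning algorithm for state-based potential games was given in [1]. Li, Xing, He and Cheng [2] treated general state-based games. Their two-memory algorithm converges if an RSE can be reached from every state and certain states have self-loops. They also asked whether a universal algorithm exists, and showed that a closed set of states without an RSE defeats every algorithm. The boundary between learnable and unlearnable games was left undetermined.

The algorithm of [2] needs every agent to see the state and the whole joint action without error. Exact observation of actions also underlies the normal form results of Hart and Mas-Colell [3] and Jaggard et al. [4]. It lets a dissatisfied agent restart the search by changing its action once. With noise this mechanism breaks down. An agent that reacts to every unusual observation never stays at an equilibrium, while an agent that ignores them may block the only route to one.

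Earlier results with less information are of a different kind. Checco and Leith [5] and Yongacoglu et al. [6] study dynamics driven by an exact indication of each agent's own satisfaction, and [6] characterizes the games in which one such process converges. Young's payoff-based rule [7] plays an equilibrium most of the time in interdependent games. Babichenko [8] showed that payoffs alone do not in general permit almost sure convergence to a pure equilibrium. Recent work on games with states assumes observed states and joint actions [9], or studies a different equilibrium notion under weak coupling [10].

The main contribution of this paper is an exact learnability condition for arbitrary finite private monitoring, provided each agent has a noisy indication of its own dissatisfaction (Assumption 4). One algorithm, which knows neither the number of agents, the states, the transition law nor the noise, converges from arbitrary initial memories whenever the condition holds (Theorem 9). When it fails, so does this guarantee, for every uncoupled algorithm that converges in elementary games, provided best replies are unique or the algorithm is model-free (Theorem 14). To the best of our knowledge, the characterization is new even for games with one state. It is a possibility result, and no efficiency in the size of the game is claimed.

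Several ingredients are borrowed. Alternating between rest and random search follows [3], [7], and our condition is related to interdependence in [7]. Revision triggered by statistical tests follows Foster and Young [11], and comparing consecutive windows follows Conitzer and Sandholm [12]. Changing the other agents' payoffs to prove impossibility is the method of [3].

Section 2 gives the model. Section 3 presents the algorithm and its convergence. Section 4 shows that the condition cannot be weakened and that finite memory is insufficient. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 State-based games

**Definition 1** [1]. A finite *state-based game* consists of agents $N=\{1,\dots,n\}$, finite action sets $A_i$ with product $A$, a set $X$ of $m$ states, payoffs $c_i:A\times X\to\mathbb R$, and a stochastic matrix $P(a;\cdot,\cdot)$ on $X$ for each $a\in A$.

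We assume $|A_i|\ge2$. The strict better replies of agent $i$ are
$$B_i(a;x)=\{b\in A_i: c_i(b,a_{-i},x)>c_i(a,x)\}.$$
The game has *unique best replies* if every $c_i(\cdot,a_{-i},x)$ has a unique maximizer.

**Definition 2** [1]. A pair $[a,x]$ is a *recurrent state equilibrium* if $x$ lies in a recurrent class $C$ of $P(a;\cdot,\cdot)$ and $B_i(a;x')=\emptyset$ for all $i\in N$ and $x'\in C$.

### 2.2 State-based potential games

**Definition 3** [1]. A state-based game is a *state-based potential game* if some $\phi:A\times X\to\mathbb R$ has the following properties.

1. $c_i(b,a_{-i},x)-c_i(a,x)=\phi(b,a_{-i},x)-\phi(a,x)$ for all $i,b,a,x$.
2. $\phi(a,x')\ge\phi(a,x)$ whenever $P(a;x,x')>0$.

### 2.3 Learning in state-based games

Each agent has a finite signal set $Y_i$. In period $t$ the agents choose $a(t)$, and $x(t+1)$ is drawn from $P(a(t);x(t),\cdot)$. A signal profile $y(t)$ is then drawn from a law $M(\cdot\mid a(t),x(t),x(t+1))$ on $\prod_iY_i$. Agent $i$ sees only $y_i(t)$. The marginal $M_i$ is its *sensor*. The signals of different agents may be correlated.

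From now on a *game* includes its monitoring and satisfies the following assumption.

**Assumption 4.** Each agent $i$ knows a function $z_i:Y_i\to\mathbb R$, its *reading*, such that for all $a,x,x'$,
$$\sum_{y\in Y_i}M_i(y\mid a,x,x')z_i(y)\quad\begin{cases}=0,&B_i(a;x)=\emptyset,\\>0,&B_i(a;x)\ne\emptyset.\end{cases}$$
By convention some signal has a positive reading. This is automatic unless $i$ never has a better reply.

**Remark 5.** An agent that observes the arguments of its own payoff can use the indicator of $B_i\neq\emptyset$ as its reading. In general, call a triple $(a,x,x')$ good if $B_i(a;x)=\emptyset$ and bad otherwise. A reading exists if and only if no distribution on good triples induces the same law of $y_i$ as a distribution giving positive weight to bad triples.

Necessity follows by comparing means. Conversely, let $V$ be the linear span of the good signal laws. If a mixture of bad laws lay in $V$, mixing a little of it with the uniform mixture of good laws would give another mixture of good laws, which is excluded. So the convex hull of the bad laws is strictly separated from $V$, and a separating functional is a reading.

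**Definition 6.** An *uncoupled algorithm* gives each agent $i$ a procedure consisting of a countable memory set, a default initial memory, a randomized choice of action given the memory, and a randomized memory update given the memory, own action and own signal. Agents randomize independently. The procedure of $i$ may depend only on $N,A,X,Y_i,z_i,c_i,M_i$. The algorithm is *model-free* if, given the other data, the procedure does not depend on $c_i$ or $M_i$.

Perfect recall is allowed. As in [2], the agents do not know $P$. Define
$$\tau=\inf\{t:[a(t),x(t)]\text{ is an RSE and }a(u)=a(t)\text{ for all }u\ge t\}.$$
An algorithm *converges* in a game if $\tau<\infty$ almost surely from the default memories and every initial state. It *solves* the game if this holds from every profile of initial memories as well. Solving is self-stabilization, as in [4]. It guarantees recovery after a fault or a change of the game.

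## 3 A test-and-search learning algorithm

### 3.1 Available information

Agent $i$ knows $A_i$, $Y_i$ and $z_i$, and keeps a *record* of its signals. The initial records are arbitrary and may have different lengths, so the agents need not agree on the date.

The *mode* of the agent is either an action, in which case it is *settled*, or a plan, in which case it is *searching*. A *plan* consists of a cycle length $L\ge1$ and a table. The table assigns to every sequence of fewer than $L$ own action-signal pairs either an action or the instruction to choose uniformly. It is applied to the history of the current cycle, which is erased every $L$ periods. The *uniform plan* always chooses uniformly.

There are countably many modes. Fix a distribution $\nu_i$ giving each of them positive probability.

### 3.2 The flow of the test-and-search learning algorithm

For a record of length $\ell$, put $k=\lceil\ln(\ell+3)\rceil$ and $r=k^4$. The record is *alarming* if $\ell\ge2k^5$ and at least one of the following holds.

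- **(A1)** The last $r$ readings have average greater than $1/k$.
- **(A2)** For some $L\le k$, when the last $2rL$ signals are cut into $2r$ blocks of length $L$, the numbers of occurrences of some word among the first $r$ and the last $r$ blocks differ by more than $r/k$.

**Algorithm 1** (agent $i$, in every period).

1. Play according to the current mode.
2. Append the new signal to the record and update $k$.
3. If settled and the record is alarming, switch to the uniform plan.
4. If now searching, then with probability $k^{-5}$ draw a new mode from $\nu_i$, and otherwise keep the mode. A newly drawn plan starts a new cycle.

**Remark 7.** Test (A1) detects the agent's own dissatisfaction. Test (A2) detects that someone else is searching. At an RSE the signals may be noisy, dependent and periodic, but their block frequencies are stable. Searching agents can therefore attract attention by changing these frequencies, without any agreed code. Plans use feedback because an agent's influence may become visible only when it reacts to its own signals.

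### 3.3 Convergence of the proposed learning algorithm

Let $T\subseteq N$ and $S=N\setminus T$, and fix actions $a_T$. In the *clamped process*, the agents of $T$ play $a_T$ forever and each agent of $S$ follows a *private strategy*. Such a strategy uses only the agent's own past actions, own signals and independent randomization. If $S$ plays uniformly, the state has transition matrix
$$\bar P_{a_T}=\frac1{|A_S|}\sum_{a_S}P((a_T,a_S);\cdot,\cdot).$$
Let $K$ be a recurrent class of $\bar P_{a_T}$, with stationary law $\mu$. No action of $S$ can lead out of $K$.

**Definition 8.** The triple $(T,a_T,K)$ is *silent* if the following hold for every $j\in T$.

- **(S1)** $B_j((a_T,a_S);x)=\emptyset$ for all $a_S$ and all $x\in K$.
- **(S2)** In the clamped process with $x(0)\sim\mu$, the law of $(y_j(t))_{t\ge0}$ is the same for all private strategies of $S$.

Our condition on the game is the following.

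> **(U)** For every silent triple $(T,a_T,K)$ there are $a_S$ and $x\in K$ such that $[(a_T,a_S),x]$ is an RSE.

For $T=N$ the requirement holds automatically. For $T=\emptyset$ it says that every recurrent class of $|A|^{-1}\sum_aP(a;\cdot,\cdot)$ contains the state of an RSE. This is condition (i) of [2, Theorem 7], which we call *reachability*.

**Theorem 9.** Consider a game satisfying Assumption 4 and (U). Under Algorithm 1, for any initial state and memories, there are constants $C_0,c>0$ such that
$$\Pr[\tau>t]\le C_0\exp(-c\ln^2t),\qquad t\ge1.$$
In particular, Algorithm 1 solves the game, and all moments of $\tau$ are finite.

The proof is in Appendices A–C.

Say that $j$ *senses* $i$ if, for every $a_{-i}$ and every distribution of the current state, the law of the resulting signal $y_j$ varies with $a_i$. This holds if $y_j$ contains a copy of $a_i$ sent through any fixed noisy channel whose rows are not all equal. It also holds if $j$ observes $(x,x')$ and $P(a;x,\cdot)$ varies with $a_i$ for every $x$ and $a_{-i}$. In that case no action has to be observed.

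**Corollary 10.** Under Assumption 4, Algorithm 1 solves the game in each of the following cases.

1. Reachability holds and the sensing graph is strongly connected.
2. Reachability holds, and each agent $j$ receives an additional bit which equals one with probability $\theta_j(a,x)$, where $\theta$ lies outside a Lebesgue null set.
3. The game is a state-based potential game, with any monitoring.

*Proof.* In case 1, if $\emptyset\ne T\ne N$, some $j\in T$ senses some $i\in S$, so (S2) fails in period 0.

In case 2, consider a triple with $\emptyset\ne T\ne N$. For $j\in T$ and distinct extensions $a,a'$ of $a_T$, (S2) implies $\sum_x\mu(x)(\theta_j(a,x)-\theta_j(a',x))=0$. It suffices to exclude these finitely many hyperplanes.

In case 3, take a silent triple, and let $(a,x)$ maximize $\phi$ over the extensions $a$ of $a_T$ and the states $x\in K$. Every state reachable from $x$ under $a$ lies in $K$ and also attains the maximum. These states include a recurrent class of $P(a;\cdot,\cdot)$. On it, $S$ has no better reply by maximality, and $T$ has none by (S1). $\Box$

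With the information used in [2], case 1 applies, so no self-loops are needed. The price is a growing memory.

Although (S2) concerns infinite play, it has a finite test, proved in Appendix E.

**Proposition 11.** Condition (S2) holds for $j$ if and only if the law of its first $nm$ signals is the same for all pure private strategies of $S$. Hence (U) is decidable for rational data.

**Example 12.** Let $N=A_1=A_2=\{1,2\}$, $X=\{1,2,3\}$ and $0\le\delta<1/2$. Agent 2 earns one for action 1. Agent 1 earns one for action $x$ at $x\in\{1,2\}$, and for action 1 at $x=3$. All other payoffs are zero.

State 3 is absorbing. From $x\in\{1,2\}$, the action $a_2=2$ causes a jump to state 3 with probability $1/2$. If there is no jump, the next state equals $a_1$ with probability $1/2+\delta$, and is the other element of $\{1,2\}$ otherwise. Each agent observes the next state and whether it had a better reply. Call this game $\mathcal G_\delta$.

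The only RSE is $[(1,1),3]$, and both conditions of [2, Theorem 7] hold for every $\delta$. To reach the RSE, agent 2 must play a dominated action. The only triple that can violate (U) has $T=\{2\}$, $a_2=1$ and $K=\{1,2\}$, and it is silent exactly when $\delta=0$. Thus (U) holds if and only if $\delta>0$.

## 4 Existence of universal learning algorithms

### 4.1 Necessity of the condition

An algorithm can be tailored to a single game, for instance by always playing one profile. A converse must therefore ask for some minimal competence.

**Definition 13.** A game is *elementary* if there are an agent $j$ and a profile $a^\circ$ with the following properties.

1. The transition matrix does not depend on the actions and has a single recurrent class $C$.
2. Every $i\ne j$ observes $(a,x,x')$, and $a_i^\circ$ is strictly dominant at every state.
3. The action $a_j^\circ$ is the unique best reply to $a_{-j}^\circ$ at every $x\in C$.

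The RSEs of such a game are the pairs $[a^\circ,x]$ with $x\in C$. Every triple has $K=C$, and (S1) forces $a_T=a_T^\circ$. So elementary games satisfy (U).

**Theorem 14.** Let $f$ be an uncoupled algorithm that converges in every elementary game. Let $\mathcal G$ satisfy Assumption 4 and violate (U). Suppose that $\mathcal G$ has unique best replies or that $f$ is model-free. Then:

1. $f$ does not solve $\mathcal G$.
2. If all entries of $P$ and $M$ are positive, $f$ does not converge in $\mathcal G$, even from its default memories.

The proof is in Appendix D. Algorithm 1 is model-free, so it solves a game *if and only if* (U) holds. It is universal in the following sense: it solves every game with unique best replies that is solved by any uncoupled algorithm converging in the elementary games. The competitor may have perfect recall and know its own payoffs and sensor.

**Remark 15.** The positivity in part 2 cannot simply be dropped. In $\mathcal G_0$, raise the jump probability to one. Then (U) still fails, but the algorithm that plays action 2 once and then runs Algorithm 1 converges from its default memories.

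### 4.2 Time and memory

As noted in [2], convergence in time polynomial in $n$ is ruled out by Hart and Mansour [13]. Noise adds an obstruction that is already present with two agents and three states. It is akin to the limits on finite-memory testing in [14].

Let $\mathcal E$ be the following elementary game on the action and state sets of Example 12. The next state is always uniform on $\{1,2\}$. Agent 1 observes everything and has action 1 strictly dominant. Agent 2 has the same payoffs and sensor as in $\mathcal G_\delta$.

**Proposition 16.** Suppose that an uncoupled algorithm converges in $\mathcal G_\delta$ for all $\delta\in(0,1/2)$. Then in $\mathcal E$, started from state 1 and the default memories, $\Pr[\tau>t]$ is not $O(\rho^t)$ for any $\rho<1$. Consequently, no uncoupled algorithm with finite memory sets converges in all games satisfying (U).

*Proof.* Suppose the tail is $O(\rho^t)$. Then $\Pr_{\mathcal E}[a_2(t)=2]=O(\rho^t)$. Choose $\delta\in(0,1/2)$ with $(1+2\delta)\rho<1$, and run $\mathcal G_\delta$ from state 1 with the jumps suppressed.

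Agent 2 uses the same procedure as in $\mathcal E$. Given any past, each next state has probability at most $(1+2\delta)/2$. So each trajectory of the state and of agent 2's memories and actions up to period $t$ is at most $(1+2\delta)^t$ times as likely as in $\mathcal E$. By the Borel–Cantelli lemma, the number $D$ of periods with $a_2=2$ is almost surely finite.

Restore the jumps using independent fair coins. State 3 is never reached with probability $\mathbb E[2^{-D}]>0$, contradicting convergence in $\mathcal G_\delta$.

With finite memories, play in $\mathcal E$ is a finite Markov chain. If the algorithm converges, only $(1,1)$ is played in the recurrent classes that the chain can reach. Their hitting time has an exponential tail, which has just been excluded. $\Box$

Thus the tail in Theorem 9 cannot be made exponential in all games satisfying (U).

## 5 Conclusion

For agents with a noisy indication of their own dissatisfaction, self-stabilizing learning of an RSE has one obstruction in the sense of Theorem 14: a silent triple containing no RSE. The closed sets of states found in [2] correspond to the empty coalition. When the obstruction is absent, one algorithm succeeds without knowing the environment. The best dependence of the convergence time on the strength of the signals remains open, as does the case of tied best replies for algorithms that are not model-free.

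## Appendix

### A The proposed algorithm and the clamped process

*Time $u$* is the moment between periods $u-1$ and $u$ at which Steps 3 and 4 are performed. The state $x(u)$ has then been drawn. All agents perform Step 3 before any performs Step 4, which does not affect the process. If agent $i$ starts with a record of length $\ell_i$, its parameter at time $u$ is the deterministic number
$$k_i(u)=\lceil\ln(u+\ell_i+3)\rceil .$$

While the settled agents $T$ keep their actions $a_T$, play is that of a clamped process. We couple the two so that they agree until an agent of $T$ leaves its mode.

Constants below depend only on the game and the $\nu_i$. The meaning of "large" may also depend on the $\ell_i$. For large $t$ put
$$\kappa=\lceil\ln t\rceil+2,\qquad W=2\kappa^5 .$$
Then $\kappa-2\le k_i(u)\le\kappa$ for all $i$ and $u\in[t,2t]$.

A *false alarm* occurs at time $u$ if, for some $i$ and with $k=k_i(u)$:

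- one profile $a$ is played throughout $[u-2k^5,u)$;
- $[a,x(u-2k^5)]$ is an RSE;
- the record of $i$ is alarming at time $u$.

Time $u$ is a *lock time* if:

- after Step 4 all agents are settled, on a profile $a$;
- $a$ was played throughout $[u-W,u)$;
- $[a,x(u-W)]$ is an RSE.

### B Some lemmas used in the proof of Theorem 9

The first lemma uses the standard Poisson equation method (see [15]). We need it uniformly in the block length and for periodic chains.

**Lemma 17.** Let $x(u)$ be a finite Markov chain with irreducible matrix $Q$. Given the chain, let the signals $y(u)$ be independent, each with a fixed law depending on $(x(u),x(u+1))$. There is $\beta\ge1$, depending only on $Q$, with the following property.

Fix an initial state, an integer $L\ge1$ and a $[0,1]$-valued function $F$ of $L$ signals. Put $F_q=F(y(qL),\dots,y(qL+L-1))$. There is a number $\bar F$ such that, for all $q_0\ge0$, $r\ge1$ and $\varepsilon\ge4\beta/r$,
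$$\Pr\Big[\Big|\frac1r\sum_{q=q_0}^{q_0+r-1}F_q-\bar F\Big|>\varepsilon\Big]\le2\exp\Big(-\frac{r\varepsilon^2}{72\beta^2}\Big).$$
If $L=1$, then $\bar F$ is the stationary mean of $F$.

*Proof.* Let $d$ be the period of $Q$ and $\Pi=\lim_{q}Q^{dq}$. Then $\Pi$ commutes with $Q$, $Q^d\Pi=\Pi$, and
$$\beta:=d+\sum_{s\ge0}\|Q^s(I-\Pi)\|_\infty<\infty .$$
Put $g(x)=\mathbb E_x[F_0]$ and
$$\bar g=\frac1d\sum_{q=0}^{d-1}Q^{qL}\Pi g,\qquad
\psi=\sum_{q\ge0}Q^{qL}(I-\Pi)g+\frac1d\sum_{q=0}^{d-1}\sum_{p=0}^{q-1}Q^{pL}\Pi g .$$
Then $\|\psi\|_\infty\le\beta$, and telescoping gives $\psi-Q^L\psi=g-\bar g$.

The function $\bar g$ is constant on cyclic classes and satisfies $Q^L\bar g=\bar g$. Since $Q^L$ sends each cyclic class into a single class, $\bar g$ has a constant value $\bar F$ along $\xi_q=x(qL)$. For $L=1$ this value is the stationary mean.

The variables $\Delta_q=F_q-g(\xi_q)+\psi(\xi_{q+1})-Q^L\psi(\xi_q)$ are martingale differences bounded by $3\beta$, and
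$$F_q-\bar F=\Delta_q+\psi(\xi_q)-\psi(\xi_{q+1}).$$
The event in the lemma therefore implies $|\sum_q\Delta_q|>r\varepsilon-2\beta\ge r\varepsilon/2$. The Azuma–Hoeffding inequality gives the bound. $\Box$

**Lemma 18.** There is $c_1>0$ such that, for large $t$, the probability of a false alarm at some time $u\ge t$ is at most $\exp(-c_1\ln^2t)$.

*Proof.* Fix $u,i,a$ and put $k=k_i(u)$. Condition on a history up to time $u-2k^5$ whose last state forms an RSE with $a$. The probability that $a$ is played until time $u$ and the record is then alarming is at most the probability of an alarming record when all agents are clamped at $a$.

In that process the state stays in a recurrent class on which the reading has mean zero. Apply Lemma 17 with $r=k^4$, starting at the beginning of each tested window. For (A1), use an affine rescaling of $z_i$. For (A2), use the indicator of each word of length $L\le k$, with $\varepsilon=1/(2k)$ and $q_0\in\{0,r\}$. Both halves have the same $\bar F$. For large $u$, the probability of an alarming record is thus at most
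$$(2+4k|Y_i|^k)e^{-c'k^2}$$
for a constant $c'>0$. Since $k\ge\ln u$, summing over $i$, $a$ and $u\ge t$ proves the claim. $\Box$

**Lemma 19.** Assume (U), and put $\Lambda=2(n+1)$. There is a constant $\alpha$ such that the following holds for large $t$. If $[s,s+\Lambda W)\subseteq[t,2t]$, then, given any history up to Step 4 of time $s$, this interval contains a lock time with probability at least $\kappa^{-\alpha}$.

*Proof.* We first let a fictitious *guide*, who sees the whole history, dictate the outcomes of Step 4. We then bound the probability that the actual draws agree with the guide.

The guide works in rounds. The first starts at time $s$. Whenever a settled agent starts searching in Step 3, the round is *interrupted* and a new one starts at once. In a given round let $T$ be the settled agents, $a_T$ their actions, and $S=N\setminus T$. Modes are kept unless stated otherwise. Probabilities within a round are computed in the clamped process, which agrees with guided play until an interruption.

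The guide first gives every agent of $S$ the uniform plan. There is a constant $p\in(0,1]$ such that, for every matrix $\bar P_{a_T}$:

- a recurrent class is entered within $m$ steps with probability at least $p$;
- inside a recurrent class, any specified state is hit within $m$ steps with probability at least $p$.

Let $s_1$ be the time $m$ periods after the start of the round. If $x(s_1)$ is not in a recurrent class $K$ of $\bar P_{a_T}$, the guide gives up. Otherwise it uses the first applicable case below.

*Case 1: (S1) fails for some $j\in T$.* Under uniform play the stationary mean of $j$'s reading is a positive constant, by Assumption 4. The guide waits $W$ periods. By Lemma 17, for large $t$ the record of $j$ then satisfies (A1) with probability at least $1/2$.

*Case 2: (S2) fails for some $j\in T$.* Over a finite horizon, private strategies are mixtures of pure ones. So there are a horizon $h$, a word $v\in Y_j^h$ and pure strategy profiles $\sigma,\sigma'$ of $S$ that give $v$ different probabilities from $\mu$.

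Let $K_0,\dots,K_{d-1}$ be the cyclic classes of $\bar P_{a_T}$ on $K$, with indices modulo $d$. Every action of $S$ moves the state from each class to the next. The law $\mu$ is the average of its conditional laws $\mu_e$ on the classes $K_e$. Hence, for some $e$, the probabilities $\pi,\pi'$ of $v$ under $\sigma,\sigma'$ from $\mu_e$ differ. Write $|\pi-\pi'|=5\gamma>0$.

Choose a multiple $L>h$ of $d$ such that $\bar P_{a_T}^{L-h}(x,\cdot)$ is within $\gamma$ of $\mu_e$ in total variation for all $x\in K_{e+h}$. Let $\hat\sigma_i$ be the plan that plays uniformly for $L-h$ periods and then runs $\sigma_i$, from an empty history, for $h$ periods. Define $\hat\sigma_i'$ in the same way. These choices do not depend on $t$.

The guide picks the time $s_2\in[s_1+W,s_1+W+d)$ at which the state will lie in $K_{e+h}$, and puts $r=k_j(s_2)^4$. For large $t$ we have $L\le k_j(s_2)$, so $2rL\le W$. It starts the plans $\hat\sigma$ at time $s_2-2rL$ and the plans $\hat\sigma'$ at time $s_2-rL$.

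Each of these $2r$ cycles begins in $K_{e+h}$. Given the past, the probability that $j$'s block ends with $v$ is within $\gamma$ of $\pi$ in the first $r$ cycles, and within $\gamma$ of $\pi'$ in the last $r$. By the Azuma–Hoeffding inequality, for large $t$ the two empirical frequencies are within $2\gamma$ of $\pi$ and $\pi'$ with probability at least $1/2$. They then differ by at least $\gamma$. So the two counts of some word of length $L$ differ by at least
$$\gamma r|Y_j|^{-L}>r/k_j(s_2),$$
and the record of $j$ satisfies (A2) at time $s_2$.

*Case 3: the triple is silent.* By (U) there is an RSE $[a,x^*]$ with $a$ extending $a_T$ and $x^*\in K$. The guide waits at most $m$ periods for $x^*$, and gives up if it does not occur. When it occurs, the guide gives each $i\in S$ the plan that always plays $a_i$. After $W$ more periods it settles each $i\in S$ on $a_i$. If there has been no interruption, this is a lock time, and the guide stops.

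In every case, with conditional probability at least $p^2/2$, the round ends within $W+2m<2W$ periods in an interruption or a lock time. Each interruption makes $T$ smaller, so there are at most $n+1$ rounds. Guided play therefore reaches a lock time in $[s,s+\Lambda W)$ with probability at least $(p^2/2)^{n+1}$.

The guide dictates at most $3n(n+1)$ new modes, all from a finite list independent of $t$. Under Algorithm 1 each such outcome has probability at least a constant times $\kappa^{-5}$. The guide also dictates at most $n\Lambda W$ decisions to keep a mode. The product of their probabilities is at least
$$\big(1-(\kappa-2)^{-5}\big)^{2n\Lambda\kappa^5},$$
which is bounded away from zero for large $t$. All other transition probabilities are the same in both processes.

So each successful guided history, stopped at its lock time, has actual probability at least a constant times $\kappa^{-15n(n+1)}$ times its guided probability. Summing over these histories proves the lemma with $\alpha=15n(n+1)+1$. $\Box$

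### C The proof of Theorem 9

Let $t$ be large. Apply Lemma 19 to consecutive intervals of length $\Lambda W$. The probability that $[t,3t/2]$ contains no lock time is at most
$$(1-\kappa^{-\alpha})^{\lfloor t/(2\Lambda W)\rfloor}\le e^{-\sqrt t}.$$

Suppose that $u_0\in[t,3t/2]$ is a lock time and that no false alarm occurs from time $t$ on. For every $u>u_0$ and every $i$,
$$u-2k_i(u)^5\ge u_0-W.$$
For $u\le2t$ this follows from $2k_i(u)^5\le W$. For $u>2t$ it follows from $2k_i(u)^5\le u/4\le u-u_0$.

Hence the first alarming record after time $u_0$ would be a false alarm. There is none, so all agents remain settled and $\tau\le u_0$. By Lemma 18,
$$\Pr[\tau>3t/2]\le e^{-\sqrt t}+e^{-c_1\ln^2t}$$
for all large $t$. Adjusting the constants gives the theorem. $\Box$

### D The proof of Theorem 14

Let $(T,a_T,K)$ be a silent triple violating (U). If $T=\emptyset$, play started in $K$ never meets an RSE, which proves both parts. So assume $T\ne\emptyset$. Extend $a_T$ to a profile $a^\circ$. Choose a recurrent class $C\subseteq K$ of $P(a^\circ;\cdot,\cdot)$ and a state $x^\circ\in C$.

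*Step 1: comparison games.* For each $j\in T$ define a game $\mathcal G^j$ on the same $N,A,X$. Whatever the actions, the state moves by $P(a^\circ;x,\cdot)$ from $x\in C$, and moves to $x^\circ$ from $x\notin C$. Each $i\ne j$ observes $(a,x,x')$, has payoff $\mathbf 1\{a_i=a_i^\circ\}$, and has reading $\mathbf 1\{a_i\ne a_i^\circ\}$. Agent $j$ keeps $Y_j$ and $z_j$.

If $\mathcal G$ has unique best replies, $j$ also keeps $c_j$ and $M_j$. By (S1), $a_j^\circ$ is then its unique best reply to $a_{-j}^\circ$ on $C$.

Otherwise $f$ is model-free. Give $j$ the payoff $\mathbf 1\{a_j=a_j^\circ\}$ and the following sensor:

- $M_j(\cdot\mid a^\circ,x,x')$ if $a=a^\circ$ and $x\in C$;
- $M_j(\cdot\mid a^\circ,x^\circ,x^\circ)$ in the remaining cases with $a_j=a_j^\circ$;
- a fixed signal with positive reading if $a_j\ne a_j^\circ$.

Assumption 4 holds by (S1).

In both cases $\mathcal G^j$ is elementary, and $j$ uses the same procedure in $\mathcal G^j$ as in $\mathcal G$. Under constant play of $a^\circ$ from a state of $C$, its signals have the same law in the two games.

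*Step 2: memories that are unlikely to move.* For $x\in C$, feed these signals, generated from $x$, to the procedure of $j$ started at memory $\omega$. Let $q_j(\omega,x)$ be the probability that it ever chooses an action other than $a_j^\circ$.

Start each $\mathcal G^j$ from $x^\circ$ and the default memories. Since $f$ converges there, some $t_0\ge1$ satisfies
$$\sum_{j\in T}\Pr\nolimits_{\mathcal G^j}[a(u)\ne a^\circ\text{ for some }u\ge t_0]<\tfrac12 .$$
The law of $x(t_0)$ is the same in all these games. So the inequality remains true conditionally on $x(t_0)=x$, for some $x\in C$.

Given also that $j$ has memory $\omega$ at time $t_0$, the $j$-th probability is at least $q_j(\omega,x)$. Indeed, play agrees with constant play until someone first deviates. Hence there are memories $\omega_j$, each attainable at time $t_0$, with
$$\sum_{j\in T}q_j(\omega_j,x)<\tfrac12. \tag{1}$$

*Step 3: late deviations are uniformly unlikely.* Consider the clamped process in $\mathcal G$. Feed the signals of each $j\in T$ to its procedure, started at $\omega_j$. Let $D_j\le\infty$ be the first period in which the procedure chooses an action other than $a_j^\circ$. This is a function of $j$'s signals and of independent randomization.

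By (S2), when $x(0)\sim\mu$, the number
$$\eta_j(s)=\Pr[s\le D_j<\infty]$$
does not depend on the strategies of $S$. It tends to zero as $s\to\infty$. From $x(0)=x$, the same event has probability at most $\eta_j(s)/\mu(x)$, for all private strategies of $S$. Fix $s$ with
$$\sum_{j\in T}\eta_j(s)/\mu(x)<\tfrac12. \tag{2}$$

*Step 4: failure.* For each $i\in S$, choose a memory $\omega_i'$ that its procedure in $\mathcal G$ can attain at time $t_0+s$ from its default. Start the clamped process at $x$. Let each $i\in S$ play $a_i^\circ$ for $s$ periods and then run its procedure from $\omega_i'$. This is a private strategy.

We have $\Pr[D_j<s]\le q_j(\omega_j,x)$. By (1) and (2), with positive probability $D_j=\infty$ for all $j\in T$.

Condition on the state and on the memories of $T$ at time $s$, which take countably many values. We obtain $x'\in K$ and $\omega_T'$ such that, in actual play of $f$ in $\mathcal G$ from $(x',\omega_T',\omega_S')$, the agents of $T$ play $a_T$ forever with positive probability. On that event the state stays in $K$ and no RSE occurs. This proves part 1.

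For every agent $i$, the memory $\omega_i'$ is reached from the default with positive probability along some sequence of $t_0+s$ own actions and signals. If $P$ and $M$ are positive, these sequences occur together, ending in state $x'$, with positive probability. This proves part 2. $\Box$

### E The proof of Proposition 11

Let $\mathbb E$ refer to the clamped process with $x(0)\sim\mu$ and uniform play by $S$. A *probe* of agent $i\in S$ with date $u$ is a random variable
$$\zeta_i=\mathbf 1\{\text{the private history of $i$ before period $u$ is }\chi\}\,\big(|A_i|\mathbf 1\{a_i(u)=b\}-1\big),$$
where $\chi$ is a history of length $u$ and $b\in A_i$.

Over $h$ periods, a pure profile $\sigma$ has density $\prod_{i\in S}Z_i$ with respect to uniform play, where
$$Z_i=\prod_{u<h}|A_i|\,\mathbf 1\{a_i(u)\text{ is the action prescribed by }\sigma_i\}.$$
By telescoping, $Z_i-1$ is a linear combination of probes of $i$. Conversely, $1+\zeta_i$ is the density of the private strategy that plays $b$ after $\chi$ and plays uniformly otherwise.

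It follows that the law of the first $h$ signals of $j$ is independent of the strategies if and only if
$$\mathbb E\Big[\mathbf 1\{(y_j(0),\dots,y_j(h-1))=v\}\prod_{i\in J}\zeta_i\Big]=0 \tag{3}$$
for all words $v$, all nonempty $J\subseteq S$, and all probes with dates below $h$. For one direction, expand $\prod_i(1+(Z_i-1))$. For the other, expand $\prod_{i\in J}((1+\zeta_i)-1)$: the terms give equal probabilities, with signs summing to zero.

The left side of (3) equals $\mu H_0\cdots H_{h-1}\mathbf 1$ for matrices $H_u$ indexed by $K$. The matrix $H_u$ is determined by the letter $v_u$, the action-signal pairs prescribed in period $u$ by probes with later dates, and the factors of the probes with date $u$. There are at most $n-1$ dates. They split the other periods into at most $n$ runs, and within each run the matrices range freely over a fixed family.

We now use the dimension argument for equivalence of probabilistic automata [16]. For a nonzero row vector, the span of its images under products of at most $l$ matrices from a fixed family grows strictly with $l$ until it stabilizes. It therefore stabilizes by $l=m-1$.

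If the left side of (3) is nonzero, the runs can thus be replaced, one at a time, by runs of length at most $m-1$ while keeping it nonzero. The result violates (3) with horizon at most $n(m-1)+n-1<nm$. So (S2) can be tested on the first $nm$ signals, where pure strategies suffice. There are finitely many triples, words and pure strategies to check, and $\mu$ is rational for rational data. Hence (U) is decidable. $\Box$
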